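# Learning a Shared Representation Without Sharing It: Near-Optimal Time on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task representation learning, $T$ linear regression tasks in $\mathbb R^d$ share an unknown $r$-dimensional subspace. Each task has $n<d$ samples, the tasks are spread over a network, and each node must recover its own tasks. Existing algorithms run consensus on a $d\times r$ matrix, and $dr$ numbers per link has been regarded as unavoidable. We show that it is avoidable, and we characterize the optimal learning time on every network with arbitrary link bandwidths. It is the time that the worst-placed set of at most $r$ tasks needs to download $d$ bits per task from outside a surrounding region. The region holds about $dr/n$ tasks when tasks are random, and half of all tasks when they are adversarial. The lower bound holds for all protocols. Our algorithm matches it up to polylogarithmic factors in time and samples and an additive $r^2$ bits per link. For $r\le\sqrt d$, the traffic per link falls to $\tilde O(d\sqrt r)$ on a two-dimensional torus and to $\tilde O(d)$ on an expander. At these rates no node can learn the representation, yet every task is learned.

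## I. Introduction

Tasks whose parameters lie in a common low-dimensional subspace can be learned from very few samples each. Moothedath and Vaswani [1] gave the first provable algorithm for tasks held by the nodes of a network without a server. Their algorithm and its successor [2] keep a copy of the $d\times r$ representation at every node and exchange matrices of that size by gossip. Remark 1 of [1] argues that this cost cannot be reduced, because it is the size of the object being shared.

The cost is substantial. With about $r$ samples per task, one message is as long as a task's entire data set, while the task needs only one vector in $\mathbb R^d$. We therefore ask: *how long does a given network need to learn all of its tasks, and must the representation be exchanged at all?*

### A. Problem Setting and Notations

**Problem setting.** Task $t\in[T]$ holds $X_t\in\mathbb R^{n\times d}$ and
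$$y_t=X_t\theta_t^\star,\qquad \theta_t^\star=Ub_t,$$
where $U\in\mathbb R^{d\times r}$ has orthonormal columns. Both $U$ and the $b_t$ are unknown.

The network is a graph $(\mathcal V,\mathcal E)$ with $L\ge2$ nodes. Each task is hosted by one node, its *home*. A node may host any number of tasks. In each synchronous round, link $e$ carries an integer number $\beta_e\ge1$ of bits in each direction. A protocol *succeeds* if the home of every task $t$ outputs $\theta_t$ with
$$\|\theta_t-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|.$$

**Preliminaries.** We make three assumptions.

**Assumption 1.1.** The entries of the $X_t$ are i.i.d. standard Gaussian and independent of the $b_t$.

**Assumption 1.2.** For given $\mu,\kappa\ge1$, one of the following holds with $\kappa^{-2}I\preceq\Sigma\preceq I$.

- **(F) Fixed tasks.** The $b_t$ are deterministic, $\|b_t\|^2\le\mu^2r$, and $\Sigma=\frac1T\sum_tb_tb_t^\top$.
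- **(R) Random tasks.** The $b_t$ are i.i.d., $\|v^\top b_t\|_{L^\ell}\le\mu\sqrt\ell\,\|v\|$ for all $v$ and $\ell\ge2$, and $\Sigma=\mathbb E\,b_tb_t^\top$.

Case (F) is the incoherence assumption of [1], after scaling the top singular value to $\sqrt T$. Case (R) includes the Gaussian tasks simulated there.

**Assumption 1.3.** The graph is undirected and connected. The nodes share randomness. They know the graph, the bandwidths, the homes and the problem parameters, but not $\Sigma$.

The following network parameter takes the place of the spectral gap.

**Definition 1.4.** Let $1\le K\le T/2$. Let $x_e>0$ be link weights and $h\ge1$ an integer. The pair $(x,h)$ is *$K$-sufficient* if the following holds for every node set $\mathcal Y$ hosting at most $K$ tasks and every set $A$ of at most $r$ tasks hosted in $\mathcal Y$. There is a fractional flow of total value $|A|$ from $\mathcal V\setminus\mathcal Y$ to the homes of $A$ that uses paths of at most $h$ links and puts at most $x_e$ on each link $e$.

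The *download time* $\tau_K(D)$ is the least $h$ for which $(h\beta/D,h)$ is $K$-sufficient.

Scaling flows shows that $\tau_K(\lambda D)\le\lambda\tau_K(D)$ for integers $\lambda\ge1$. Using a single path shows that $\tau_K(d)\le\max(L,dr)$.

**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $M$, $M^\dagger$ is its pseudo-inverse and $[M]_r$ is a best rank-$r$ approximation. The letters $c,C$ denote absolute constants. Put
$$\Gamma=\mu\kappa\log_2(4dTL/\epsilon).$$
We write $\tilde O(z)$ for a quantity at most $\Gamma^Cz$. "With high probability" (whp) means with failure probability at most $(dT\Gamma)^{-C}$, for a constant large enough to cover all union bounds. In informal statements we treat $\mu$ and $\kappa$ as constants.

### B. Contributions

We show that the optimal number of rounds is essentially $\tau_K(d)$, with $K\approx dr/n$ under (R) and $K\approx T/2$ under (F). This has two consequences.

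First, on bounded-degree expanders with $r\le\sqrt d$, our algorithm is faster by a factor of nearly $r$ than *any* method that leaves a copy of the representation at some node, however that method compresses its messages. Second, for random tasks, samples trade against distance: the time depends only on regions holding about $dr$ samples in total, apart from logarithms.

The upper bound has two parts. A packing theorem turns the flows of Definition 1.4, which serve one small set at a time, into routes that serve all tasks at once. These routes aggregate different coordinates over different groups of tasks. We then give a learning algorithm that works on such overlapping groups and never runs consensus on a basis.

## II. Related Work

**Multi-task representation learning.** Centralized and server-based guarantees appear in [3]–[6]. The closest works are [1] and [2]. The latter makes the number of gossip steps per iteration independent of $\epsilon$. Both send $dr$ numbers over each link in each step, and neither proves a communication lower bound.

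**Topology-dependent communication bounds.** Chattopadhyay, Langberg, Li and Rudra [7] characterize the round complexity of problems such as set disjointness through time-expanded graphs and packings of shallow Steiner trees. The case $r=1$, $K=T/2$ of our packing theorem is essentially theirs. Haeupler, Wajc and Zuzic [8] obtain algorithms for graph problems that are near-optimal on every known topology. Tyurin [9] characterizes bandwidth-limited stochastic optimization of a single shared model through minimum cuts. In our problem nodes want different outputs, tied by an unknown low-rank structure, and the saving comes from never assembling the shared model.

**Techniques that we borrow.** Sending the factors of a low-rank update [10] and splitting a model by coordinates [11] are established practices. The link cost $\min(r,\cdot)$ is that of rent-or-buy network design [12]. Section V uses bicriteria path lengths [13], region growing [14], exponential prices [15] and random delays [16]. The initialization is a filtered noisy power method [17], and the refinement uses a two-sided sketching formula [18]. Time-expanded cuts are standard in network coding [19].

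## III. Decentralized Learning with a Split Representation

### A. Plans, Sums and Queries

**Blocks.** Let $m=\lceil C(r+\log d)\rceil$. We may assume that $m$ divides $d$, by appending zeros to $\theta_t^\star$ and Gaussian columns to $X_t$. Put $J=d/m$. Write $v^j$ for the $j$-th block of $m$ rows of a vector or matrix $v$, and define $S\in\mathbb R^{m\times d}$ by $Sv=\sqrt J\,v^1$.

All nodes first apply a shared uniformly random rotation of $\mathbb R^d$, which preserves Assumption 1.1. Then $U$ is distributed as an orthonormalized Gaussian matrix. By [20, Cor. 5.35], with probability at least $1-d^{-2}$,
$$\text{all singular values of every }\sqrt J\,U^j\text{ lie in }[0.99,1.01].\tag{1}$$
We condition on such a $U$.

**Plans.** A *plan* is a rooted forest whose leaves are the $T$ tasks. Each vertex is placed at a node, and each task at its home. The two ends of a forest edge are placed at the same node or at the two ends of a link.

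The leaves of one tree form a *group*. The *weight* of a forest edge is the smaller of $r$ and the number of leaves below it. The *load* of a link is the total weight placed on it. A vertex is *heavy* if its subtree has at least $r$ leaves.

Each block $j$ has its own plan, chosen in advance from the network alone. Every group will have more than $K\ge r$ tasks, so every root is heavy.

**Families.** A *family* $V$ assigns an $m\times m$ matrix $V_{j,G}$ to each block $j$ and each group $G$ of plan $j$. This matrix is stored at the root of $G$. The *view* $V_t\in\mathbb R^{d\times m}$ of task $t$ stacks the matrices of the $J$ groups that contain $t$. Views are never formed explicitly. An ordinary $d\times m$ matrix defines a family in which all views equal that matrix.

We use two operations, each run on all plans in parallel.

- **Sum.** Each contributing task sends two vectors in $\mathbb R^m$ to its lowest heavy ancestor. The heavy vertices add the outer products up the tree, and the root obtains their sum.
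- **Query.** The root sends its matrix to all heavy vertices. Each task sends a vector to its lowest heavy ancestor and receives its product with the matrix or its transpose. Combining the $J$ answers, task $t$ obtains $V_ta$ or $V_t^\top z$ for a vector of its choice.

In either operation, a forest edge carries $\tilde O(r)$ numbers per unit of weight.

**Precision.** Transmitted numbers, called *words*, are rounded to multiples of $\eta=(dT\Gamma/\epsilon)^{-C}$. A task scales each nonzero query to unit norm and rescales the answer. On the events used below, all words are bounded by a fixed power of $dT\Gamma$; larger values are clipped. Thus a word has $\tilde O(1)$ bits.

### B. Initialization

Set
$$q=\lceil\log_22d\rceil,\quad p=\lceil\kappa^2\ln(100q)\rceil,\quad N=pq+1,\quad T_{\rm it}=\lceil\log_2(1/\epsilon)\rceil.$$
Each task splits its samples into batches of size $n_0=\lfloor n/(2N+2T_{\rm it})\rfloor$. Every evaluation of
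$$\Delta_t(\theta)=\tfrac1{n_0}X_t^\top(y_t-X_t\theta)$$
uses a new batch.

There are $N$ steps. Under (R), each task receives an independent uniform label in $[N]$ from the shared randomness, and it contributes only to that step. Under (F), all tasks contribute to all steps. Let $G^k$ denote the contributors to step $k$ in group $G$.

**Algorithm 1 (Initialization).**

1. Set $W\leftarrow S^\top$ and $k\leftarrow0$.
2. Perform $q$ passes. In each pass, set $V\leftarrow W$, run the following step $p$ times, and then set $W\leftarrow W-V$.
   - Increase $k$ by one. Each contributor $s$ computes $z_s,z_s'$ by two evaluations of $\Delta_s(0)$, and queries $V_s^\top z_s'$.
   - Set $V_{j,G}\leftarrow V_{j,G}-\operatorname{avg}_{s\in G^k}z_s^j(V_s^\top z_s')^\top$.
3. Each contributor $s$ to step $N$ computes $z_s'=\Delta_s(0)$ and stores $w_s=W_s^\top z_s'$.

Let $\Psi=U\Sigma U^\top$. Without noise, a pass multiplies $W$ by $I-(I-\Psi)^p\approx UU^\top$. There is no orthonormalization, so there is no choice of basis for the groups to agree on.

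### C. Refinement

**Algorithm 2 (Complete algorithm).** Run Algorithm 1. Set $\theta_t=0$ and $a_t=0\in\mathbb R^m$. Repeat the following $T_{\rm it}$ times, and then output $\theta_t$.

1. Each contributor to step $N$ computes $z_s=\theta_s+\Delta_s(\theta_s)$. Each root sets
$$F_{j,G}=\Big(\operatorname*{avg}_{s\in G^N}z_s^jw_s^\top\Big)\Big[\operatorname*{avg}_{s\in G^N}Sz_sw_s^\top\Big]_r^\dagger .$$
2. Each task sets $a_t\leftarrow a_t+F_t^\top\Delta_t(F_ta_t)$ and then $\theta_t\leftarrow F_ta_t$, using three queries.

When $z_s=\theta_s^\star$, every group obtains exactly its block of
$$F^\star=U(SU)^\dagger,$$
whichever tasks it contains. This is why blocks estimated by different groups fit together.

## IV. Main Results and Discussion

### A. Main Result

**Theorem 4.1 (Upper bound).** There is an absolute constant $C_0$ with the following property. Let Assumptions 1.1–1.3 hold, let $0<\epsilon<1$, and let $K$ be an integer such that
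$$\Gamma^{C_0}r\le n\le d,\qquad \Gamma^{C_0}\frac{dr}{n}\le K\le\frac T2 .$$
Under (F), take $K=\lfloor T/2\rfloor$. Then Algorithm 2 succeeds with probability at least $1-1/d$ and uses
$$\tilde O\big(\tau_K(d)+r^2/\beta_{\min}\big)\ \text{ rounds},\qquad \beta_{\min}=\min_e\beta_e.$$

**Theorem 4.2 (Lower bound).** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $d\ge1000$, $\max(n,r)\le d/100$, $T\ge4r$, $\kappa\ge6$, $\epsilon\le\epsilon_0$ and $1\le K\le T/2$. Suppose that a protocol succeeds with probability at least $3/4$ on every instance of (F). Alternatively, suppose that it does so on every instance of (R) and that $K\le dr/(100n)$. Then it uses at least
$$\tau_K\big(c\,d\log(1/\epsilon)\big)=\Omega(\tau_K(d))\ \text{ rounds}.$$

Under (F), the two theorems involve the same parameter $\tau_{\lfloor T/2\rfloor}(d)$. Under (R), they involve the same parameter once our algorithm is given polylogarithmically more samples than its competitor. The lower bound allows unlimited computation and arbitrary coding. Under (R) it already holds for Gaussian tasks.

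### B. Time and Communication Complexity

The same arguments describe the traffic needed on each link.

**Corollary 4.3.** For positive link weights $x_e$, consider the conditions
$$\sum_{e\text{ leaving }\mathcal Y}x_e\ \ge\ \min(r,\ \text{number of tasks in }\mathcal Y)\quad\text{for all }\mathcal Y\text{ hosting at most }K\text{ tasks}.\tag2$$
In the setting of Theorem 4.1, if (2) holds, then Algorithm 2 can be run with $\tilde O(dx_e+r^2)$ bits on each link $e$. In the setting of Theorem 4.2, a protocol with predetermined message lengths that sends $dx_e$ bits on each link $e$ must satisfy (2) up to a constant factor.

*Proof.* By max-flow min-cut, (2) makes $(x,L)$ $K$-sufficient, so Theorem 4.4 below applies. For the converse, apply Lemma 8.1 to the bits entering $\mathcal Y$. ∎

As examples, take one task per node, equal bandwidths $\beta\le d$, and $r\le\sqrt d$. The table gives the number of rounds, up to polylogarithmic factors.

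| Network | Optimal, (R) | Optimal, (F) | Guarantees of [1], [2] |
|---|---|---|---|
| Ring | $dr/n+dr/\beta$ | $L+dr/\beta$ | $L^2dr/\beta$ |
| Two-dimensional torus | $\sqrt{dr/n}+d\sqrt r/\beta$ | $\sqrt L+d\sqrt r/\beta$ | $Ldr/\beta$ |
| Regular expander of bounded degree | $d/\beta$ | $d/\beta$ | $dr/\beta$ |

The first two rows follow from $\tau_K(d)=\Theta(K^{1/k}+dr^{1/k}/\beta)$ on a torus of fixed dimension $k$, for $K\ge r$. For the lower bound, take $\mathcal Y$ to be a cube with about $K$ or about $r$ nodes. For the upper bound, let each task in $A$ spread two units of flow evenly over a cube of about $2K$ nodes, along nearly straight paths. At least half of the flow ends outside $\mathcal Y$. A link at distance $i$ from the task carries $O((1+i)^{1-k})$, and the sum over $A$ is $O(r^{1/k})$.

On an expander, a single node gives the lower bound. Lazy random walks of length $O(\log L)$ from $A$ give a flow with load $O(\log L)$, of which a constant fraction ends outside $\mathcal Y$.

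**Remark 1.** A bounded-degree node with one task needs $\Omega(dr/\beta)$ rounds to output the *subspace* to small constant accuracy (Section VIII). So the argument of [1] is right if nodes must hold the representation. It fails when they need only their own tasks.

### C. Proving Theorem 4.1

We combine three results. The last two assume the setting of Theorem 4.1, with all groups larger than $K$.

**Theorem 4.4 (Routing).** Let $r\le K\le T/2$ and let $(x,h)$ be $K$-sufficient. There are $J$ plans whose groups all have more than $K$ tasks, and on which a sum or query sends $\tilde O(dx_e+r^2)$ words over each link $e$. If $h=\tau_K(d)$ and $x=h\beta/d$, the operation takes $\tilde O(h+r^2/\beta_{\min})$ rounds.

For a group $G$, put $H_G=\operatorname{avg}_{s\in G^N}b_sw_s^\top$. We need the following bounds for all groups, contributors and tasks:
$$\begin{gathered}\sigma_r(H_G)\ge\frac1{2\kappa^2},\qquad\|H_G\|\le2,\qquad|G^N|\ge\frac K{2N},\\ \|w_s\|\le\tilde O(\sqrt m),\qquad\Big\|\operatorname*{avg}_{s\in G^N}w_sw_s^\top\Big\|\le\tilde O(1),\qquad\|b_t\|\le\tilde O(\sqrt r).\end{gathered}\tag3$$

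**Theorem 4.5 (Refinement).** If (3) holds, then whp $\|\theta_t-\theta_t^\star\|\le2^{-i}\|\theta_t^\star\|$ for all $t$ after each iteration $i\le T_{\rm it}$.

**Theorem 4.6 (Initialization).** Whp, Algorithm 1 achieves (3).

*Proof of Theorem 4.1.* Use the plans of Theorem 4.4. Under (F) every group has more than $T/2$ tasks, so each plan has a single group. Theorems 4.5 and 4.6 give the accuracy. The algorithm performs $O(N+T_{\rm it})=\tilde O(1)$ sums and queries, which gives the round count. ∎

## V. Proving Theorem 4.4: Routing

We first build one plan that is cheap for given link prices. Fix prices $\pi_e>0$, scaled so that $\sum_e\pi_ex_e=1$.

### A. Counting at One Scale

For $\Lambda>0$, give link $e$ the length $\pi_e/\Lambda+1/(2h)$. A path of length $z$ has price at most $z\Lambda$ and at most $2hz$ links.

Put $R=2\lceil\log_22r\rceil$. A node is *rich* if the closed ball of radius $R$ around it hosts at least $r$ tasks. It is *central* if the ball of radius $R+1$ hosts more than $K$ tasks.

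**Lemma 5.1.**

(a) At most $8/\Lambda$ tasks have homes that are not rich.

(b) A set of rich, non-central nodes at pairwise distances greater than $2R+2$ has at most $4/(r\Lambda)$ elements.

*Proof.* Let $\mathrm{vol}(\mathcal Y)$ be the sum of $\pi_ex_e$ over links with an endpoint in $\mathcal Y$. Disjoint sets have total volume at most 2.

Suppose that $|A|\le r$, that $\mathcal Y$ contains all nodes within distance 1 of the homes of $A$, and that $\mathcal Y$ hosts at most $K$ tasks. Follow a flow path of Definition 1.4 backward from $A$ until it first leaves $\mathcal Y$. This segment has length greater than 1 and at most $h$ links, so its price is at least $\Lambda/2$. Summing over the flow gives
$$\mathrm{vol}(\mathcal Y)\ge|A|\Lambda/2.\tag4$$

For (b), the balls of radius $R+1$ around the nodes are disjoint. By (4), each has volume at least $r\Lambda/2$.

For (a), start with all tasks whose homes are not rich. Pick a remaining task, and let $n_i$ count the remaining tasks within distance $2i$ of it. Since $n_0'\!:=n_{i=0}\ge1$ and $n_{R/2}<r$, some $i<R/2$ satisfies $n_{i+1}\le2n_i$. Record the set $A$ of remaining tasks within distance $2i$, delete all those within distance $2i+2$, and repeat.

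The recorded sets are more than 2 apart, so their neighborhoods of radius 1 are disjoint. Each such neighborhood hosts fewer than $r\le K$ tasks. By (4), $\sum|A|\le4/\Lambda$. We deleted at most $2\sum|A|$ tasks. ∎

### B. Constructing One Plan

Put $I=\lceil\log_2T\rceil+4$.

**Lemma 5.2.** There is a plan of depth $\tilde O(h)$ in which every group has more than $K$ tasks, every link carries at most $2(I+1)$ forest edges, and $\sum_e\pi_e\,\mathrm{load}(e)\le\alpha$, where $\alpha=O(\log^42T)$.

*Proof.* We move the tasks through the network in stages $i=0,\dots,I$. Stage $i$ uses the scale $\Lambda_i=2^i/T$. Distances shrink as $i$ grows, so rich nodes stay rich. Put $R'=(2R+2)(I+1)$ and $R_i=2R'(i+2)$.

Initially every task is *unfinished* and at home, and there are no roots. Stage $i$ has two steps, each of which moves tasks along one shortest-path forest.

1. While some central node is farther than $R_i$ from all roots, make it a root. Then move every unfinished task within distance $R_i$ of a root to a nearest root, and declare it finished.
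2. Among the rich nodes occupied by unfinished tasks, choose a maximal set with pairwise distances greater than $2R+2$. Move every unfinished task at a rich node to a nearest chosen node.

*Cost.* Define the mass to be $\sum_v\min(r,\text{number of unfinished tasks at }v)$. After step 1, no unfinished task is at a central node. Hence Lemma 5.1(b) applies to the nodes chosen in step 2. An unfinished task at a node that is not rich has never moved, so Lemma 5.1(a) counts these tasks. The mass after stage $i$ is therefore at most $12/\Lambda_i$. Since $\Lambda_I\ge16$, every task finishes.

The mass at the start of stage $i$ is at most $24/\Lambda_i$; this includes $i=0$. Every move in the stage has price at most $R_I\Lambda_i$. Since $\min(r,\cdot)$ is subadditive, each step costs at most $24R_I$. The total is at most $\alpha:=48(I+1)R_I$.

*Group sizes.* An unfinished task is always within distance $R'$ of its home. Let $v$ become a root in stage $i$, and let task $t$ have its home within $R+1$ of $v$. If $t$ had finished earlier, then $v$ would be within $R+1+R'+R_{i-1}\le R_i$ of an older root, which is impossible.

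So $t$ is unfinished, and its position is within $R'+R+1\le R_i/2$ of $v$. All other current roots are farther than $R_i$ from $v$, so $t$ moves to $v$. Since $v$ is central, it collects more than $K$ tasks.

*Forest structure.* Record each task's route as a sequence of pairs (step, node), followed by a final vertex for its root. Two routes that meet coincide from then on, so the routes form a plan. Each of the $2(I+1)$ steps places at most one forest edge on a link and adds $O(hR_I)$ to the depth. ∎

### C. Proof of Theorem 4.4

*Packing.* Put $u_e=\alpha Jx_e+2r(I+1)$. Choose the plans one at a time. Let $f_e$ be the load accumulated so far, and let $P=\sum_e\exp(f_e/u_e)$. Apply Lemma 5.2 with prices proportional to $\exp(f_e/u_e)/u_e$. The new plan satisfies
$$\sum_e\exp(f_e/u_e)\frac{\mathrm{load}(e)}{u_e}\le\alpha\sum_e\exp(f_e/u_e)\frac{x_e}{u_e}\le\frac PJ .$$
We have $\mathrm{load}(e)\le u_e$, and $\exp(z)\le1+2z$ on $[0,1]$. So $P$ grows by a factor of at most $1+2/J$. After $J$ plans,
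$$f_e\le u_e(2+\ln|\mathcal E|)=\tilde O(Jx_e+r).$$
An operation sends $\tilde O(r)$ words per unit of load, which gives $\tilde O(dx_e+r^2)$ words on link $e$.

*Scheduling.* An operation has at most three phases. Each phase splits into separate jobs. A job moves one word along a path, or adds or broadcasts one matrix entry over a tree. It has a fixed timetable of $\tilde O(h)$ slots and uses each link at most $2(I+1)$ times.

With $x=h\beta/d$, link $e$ carries at most $D\beta_e$ words, for an integer $D=\tilde O(h+r^2/\beta_{\min})$. Delay each job by an independent uniform element of $[D]$. In any slot, the expected number of words on $e$ is at most $\beta_e$.

The number of links and slots is polynomial in $d,T,L,\Gamma$. By the Chernoff bound, some choice of delays puts $\tilde O(\beta_e)$ words on every link $e$ in every slot. Fix this choice in advance. Each slot then takes $\tilde O(1)$ rounds. ∎

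## VI. Proving Theorem 4.5: Refinement Iterations

Put $\nu=\sqrt{r/n_0}$ and $\zeta=\sqrt{dr/(nK)}\le\Gamma^{-C_0/2}$. The hypotheses of Theorem 4.1 give
$$\nu\sqrt{d/K}\le\tilde O(\zeta),\qquad\sqrt{m/K}\le\tilde O(\zeta),\qquad\sqrt{m/n_0}\le\tilde O(\Gamma^{-C_0/2}).$$
The exponents hidden in $\tilde O$ do not depend on $C_0$, which we choose last. In particular, $\nu\le1$ and $m\le K$.

### A. Concentration Tools

**Proposition 6.1** ([21, Theorem A.1], after symmetrization and dilation)**.** Let $\Xi_s$ be independent centered $d_1\times d_2$ random matrices, and put
$$v^2=\max\Big(\Big\|\sum_s\mathbb E\,\Xi_s\Xi_s^\top\Big\|,\Big\|\sum_s\mathbb E\,\Xi_s^\top\Xi_s\Big\|\Big).$$
For $\ell\ge\max(2,2\ln(d_1+d_2))$,
$$\Big\|\sum_s\Xi_s\Big\|_{L^\ell}\le C\sqrt\ell\,v+C\ell\,\Big\|\max_s\|\Xi_s\|\Big\|_{L^\ell}.$$

We take $\ell=C\log(dT\Gamma)$. For at most $T$ summands, Markov's inequality then gives $\|\sum_s\Xi_s\|\le\tilde O(v+\max_s\|\Xi_s\|_{L^\ell})$ whp.

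For fixed $\theta$ and $\theta_t^\star$, write $\Delta_t(\theta)=(\theta_t^\star-\theta)+\xi$. Every linear functional of $\xi$ is an average of $n_0$ independent centered sub-exponential variables. Hence, for every fixed $u$ and every $\ell\ge2$,
$$\mathbb E\,\xi=0,\qquad\|u^\top\xi\|_{L^\ell}\le C\ell\,\|u\|\,\|\theta_t^\star-\theta\|/\sqrt{n_0}.\tag5$$

### B. Proof of Theorem 4.5

We show by induction that after $i$ iterations, with $\delta=2^{-i}$,
$$\|\theta_t-\theta_t^\star\|\le\delta\|\theta_t^\star\|,\qquad\|F^\star a_t-\theta_t^\star\|\le\delta\|\theta_t^\star\|,\qquad\|a_t\|\le4(1-\delta)\|\theta_t^\star\|.\tag6$$
This holds for $i=0$. Condition on the $b_t$ and on all batches used so far.

*Update of $F$.* We have $z_s=\theta_s^\star+\xi_s$. Put $E_G^j=\operatorname{avg}_{s\in G^N}\xi_s^jw_s^\top$. By (3), (5) and (6), both variance terms in Proposition 6.1 are $\tilde O(\delta^2\nu^2m/K)$, and each summand has $L^\ell$ norm $\tilde O(\delta\nu m/K)$. So whp, for all $j$ and $G$,
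$$\sqrt J\,\|E_G^j\|\le\tilde O(\zeta\delta).$$

Let $M_0=SUH_G$ and $M=M_0+\sqrt J\,E_G^1$. Then
$$F_{j,G}=(U^jH_G+E_G^j)[M]_r^\dagger.$$
The matrix $SU$ has full column rank and $H_G$ has full row rank. Hence $M_0^\dagger=H_G^\dagger(SU)^\dagger$, and $U^jH_GM_0^\dagger=(F^\star)^j$.

Moreover, $\sigma_r(M_0)\ge1/(3\kappa^2)$ and $\|[M]_r-M_0\|\le2\|M-M_0\|$. Matrices of equal rank satisfy $\|A^\dagger-B^\dagger\|\le2\|A^\dagger\|\|B^\dagger\|\|A-B\|$ [22]. It follows that $\|[M]_r^\dagger-M_0^\dagger\|\le\tilde O(\zeta\delta)$.

By (1), each block of $F_t-F^\star$ therefore has norm $\tilde O(\zeta\delta)/\sqrt J$. Stacking the $J$ blocks gives
$$\|F_t-F^\star\|\le\delta/100\quad\text{for all }t.\tag7$$

*Update of $a_t$.* If $\theta_t^\star=0$, the task's iterates stay zero. Otherwise, scale so that $\|\theta_t^\star\|=1$. By (1), $\|F^\star\|\le1.02$ and $\|F^\star F^{\star\top}-UU^\top\|\le0.03$.

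Put $u=\theta_t^\star-F^\star a_t$ and $u'=\theta_t^\star-F_ta_t$. Then $u\in\operatorname{range}(U)$, $\|u\|\le\delta$ and $\|u'-u\|\le0.04\delta$.

The increment of $a_t$ is $f=F_t^\top(u'+\xi)$, where $\xi$ comes from a new batch. By (5), whp $\|F_t^\top\xi\|\le\tilde O(\sqrt{m/n_0})\,\delta\le0.01\delta$. Together with (7), this gives $\|f-F^{\star\top}u\|\le0.07\delta$. Therefore
$$\|f\|\le1.1\delta,\qquad\|u-F^\star f\|\le0.11\delta,\qquad\|\theta_t^\star-F_t(a_t+f)\|\le0.15\delta .$$
These bounds imply (6) with $\delta/2$ in place of $\delta$.

*Rounding.* Rounding changes each group average by at most $\eta\,\mathrm{poly}(dT\Gamma)$. It changes each query answer by at most that amount times $\|\theta_t^\star\|$. Since $\delta\ge\epsilon$ in every iteration, the slack in the inequalities above absorbs these errors. ∎

## VII. Proving Theorem 4.6: Initialization

Errors spread from group to group, and a worst-case bound on their spread would grow exponentially with the number of steps. Instead, we show that they propagate stably in a global Hilbert norm. We then use independence to recover a bound at every task.

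### A. A Bound for Sums of Products

Let $Q=UU^\top+\nu^2I$. Let $(\chi_s,\chi_s')$ denote one of the pairs $(z_s,z_s')$, $(\theta_s^\star,z_s')$ or $(z_s',z_s')$, with $z_s,z_s'$ as in Algorithm 1.

**Lemma 7.1.** Let $M_s$ and $Y_s^\top$ be fixed matrices with $d$ columns and at most $m$ rows. Suppose that
$$\Big\|\sum_sM_sQM_s^\top\Big\|\le\frac{\alpha_1^2}K,\qquad\|M_sQM_s^\top\|\le\frac{\alpha_1^2}{K^2},\qquad\|Y_s^\top QY_s\|\le\alpha_2^2 .$$
Under (F), suppose also that the sum is over all tasks and that $M_s,Y_s$ do not depend on $s$. Then whp
$$\Big\|\sum_sM_s\big(\chi_s\chi_s'^\top-\mathbb E\,\chi_s\chi_s'^\top\big)Y_s\Big\|\le\tilde O\big(\alpha_1\alpha_2\sqrt{m/K}\big).$$

*Proof.* Put $Q_s=\mathbb E\,\theta_s^\star\theta_s^{\star\top}+\nu^2I$. By Assumption 1.2 and (5),
$$\|u^\top\chi_s\|_{L^{2\ell}}^2\le\tilde O(1)\,u^\top Q_su,$$
and the same holds for $\chi_s'$. By Cauchy–Schwarz, the two variance matrices in Proposition 6.1 are at most $\tilde O(1)$ times
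$$\sum_s\operatorname{tr}(Y_s^\top Q_sY_s)\,M_sQ_sM_s^\top\qquad\text{and}\qquad\sum_s\operatorname{tr}(M_sQ_sM_s^\top)\,Y_s^\top Q_sY_s .$$

Under (R), $Q_s\preceq Q$ and $\sum_s\operatorname{tr}(M_sQM_s^\top)\le m\alpha_1^2/K$. Under (F), $\sum_sQ_s\preceq TQ$, and $\operatorname{tr}(MQ_sM^\top)\le2\mu^2m\|MQM^\top\|$ for every $M$ with at most $m$ rows.

In both cases $v^2\le\tilde O(m\alpha_1^2\alpha_2^2/K)$. The same trace bounds show that each summand has $L^\ell$ norm $\tilde O(m\alpha_1\alpha_2/K)$. Since $m\le K$, Proposition 6.1 gives the claim. ∎

### B. Stability of the Mean Iteration

Let $\mathcal H$ be the space of vector-valued families $v=(v_{j,G})$, with $v_{j,G}\in\mathbb R^m$ and
$$\|v\|_{\mathcal H}^2=\sum_t\|v_t\|^2=\sum_{j,G}|G|\,\|v_{j,G}\|^2.$$
Operators on $\mathcal H$ act on matrix-valued families column by column. Let $\mathcal P_t:\mathcal H\to\mathbb R^d$ map a family to its view at $t$. Then
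$$\sum_t\mathcal P_t^*\mathcal P_t=I,\qquad\|\mathcal P_t\|^2\le1/K,\qquad(\mathcal P_t^*u)_{j,G}=\mathbf 1\{t\in G\}\,u^j/|G|.\tag8$$

Under (R), let $\omega_s^k=N$ if task $s$ has label $k$, and $\omega_s^k=0$ otherwise. Under (F), let $\omega_s^k=1$. Let $\mathcal D_k$ multiply entry $(j,G)$ by $\operatorname{avg}_{s\in G}\omega_s^k$. Define
$$\mathcal L=\sum_s\mathcal P_s^*\Psi\mathcal P_s,\qquad\mathcal L_k=\mathcal D_k^{-1}\sum_s\omega_s^k\mathcal P_s^*\Psi\mathcal P_s .$$
Step $k$ of Algorithm 1 is $V\leftarrow(I-\mathcal L_k)V-Z_k$, where
$$Z_k=\mathcal D_k^{-1}\sum_s\omega_s^k\mathcal P_s^*\big(z_sz_s'^\top-\mathbb E\,z_sz_s'^\top\big)V_s .\tag9$$
Under (F), this identity uses the fact that all $\mathcal P_s$ coincide.

We have $0\preceq\mathcal L\preceq I$. Under (F), $\mathcal D_k=I$ and $\mathcal L_k=\mathcal L$. Under (R), the Chernoff bound gives $\|\mathcal D_k-I\|\le\tilde O(K^{-1/2})$ whp. Now apply Proposition 6.1 to $\sum_s(\omega_s^k-1)\mathcal P_s^*\Psi\mathcal P_s$. By (8), its variance and the norm of each summand are at most $N/K$. Thus whp, for all $k$ and $G$,
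$$\|\mathcal L_k-\mathcal L\|\le1/N,\qquad\|\mathcal D_k^{-1}\|\le2,\qquad|G^k|\ge K/(2N).\tag{10}$$
We fix labels for which (10) holds.

By (10), $\|I-\mathcal L_k\|\le1+1/N$. The operator $I-\prod_k(I-\mathcal L_k)$ of a full pass differs from the contraction $I-(I-\mathcal L)^p$ by at most $(1+1/N)^p-1$. So its norm is at most $(1+1/N)^p$.

On a family whose views are all equal, every $\mathcal L_k$ acts as $\Psi$. By linearity, every family $Y$ computed by Algorithm 1, whether a $V$ or a $W$, has the form
$$Y=\bar Y+\sum_k\Phi_{Y,k}Z_k,\qquad\|\Phi_{Y,k}\|\le(1+1/N)^N\le3.\tag{11}$$
The sum is over the steps already performed, and the operators $\Phi_{Y,k}$ are deterministic.

Here $\bar Y=f(\Psi)S^\top$ for a polynomial $f$ that maps $[0,1]$ into $[0,1]$. Hence $\|U^\top\bar Y\|\le1.01$. For the final $W$, we have $f(\lambda)=(1-(1-\lambda)^p)^q$, which is at least $0.99$ on $[\kappa^{-2},1]$. So
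$$\sigma_r(U^\top\bar W)\ge0.98.\tag{12}$$

### C. Proof of Theorem 4.6

We show by induction over the steps that whp every computed family satisfies, for all $t$,
$$\|U^\top(Y_t-\bar Y)\|\le0.01,\qquad\|Y_t\|\le18p\sqrt J.\tag{13}$$
The input $V$ of step $k$ is independent of the vectors $z_s,z_s'$ in that step. Indeed, the batches are new, and under (R) the contributing tasks are new as well. We may therefore apply Lemma 7.1 conditionally on $V$, with $Y_s=V_s$.

*First bound in (13).* By (9) and (11), the contribution of $Z_k$ to any later $U^\top Y_t$ is a sum as in Lemma 7.1, with
$$M_s=\omega_s^k\,U^\top\mathcal P_t\Phi_{Y,k}\mathcal D_k^{-1}\mathcal P_s^* .$$
By (8), (10) and (11), $\|M_s\|\le6N/K$ and $\|\sum_sM_sM_s^\top\|\le36N^2/K$. So $\alpha_1=\tilde O(1)$.

The induction hypothesis gives $\alpha_2^2\le1.02^2+\nu^2(18p)^2J=\tilde O(d/n)$. The contribution is therefore $\tilde O(\zeta)$ whp. The sum of at most $N$ such contributions is below $0.005$.

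*Second bound in (13).* We have $(\mathcal L_kV)_{j,G}=U^j\Sigma\operatorname{avg}_{s\in G^k}U^\top V_s$. By (1) and (13), every view of $\mathcal L_kV$ has norm at most 2.

To bound $(Z_k)_{j,G}$, take $M_su=u^j/|G^k|$ for $s\in G^k$. Since $\|U^j\|^2\le2m/d\le\tilde O(\nu^2)$, Lemma 7.1 applies with $\alpha_1=\tilde O(\nu)$ and $\alpha_2=\sqrt2\max_s\|V_s\|$. Stacking $J$ blocks gives, whp,
$$\max_t\|(Z_k)_t\|\le\tilde O(\zeta)\max_s\|V_s\|\le\frac1{4p}\max_s\|V_s\|.$$

Let $y=\max_t\|W_t\|$ at the start of a pass. As long as $\max_t\|V_t-W_t\|\le y/2+4p$, one step changes each view by at most $3+3y/(8p)$. So this inequality persists through all $p$ steps, and the next pass starts with $y'\le y/2+4p$.

Initially $y=\sqrt J$. After $i$ passes, $y\le2^{-i}\sqrt J+8p$. This proves the second bound in (13). It also shows that the final $W$ has $\|W_t\|\le9p$.

Rounding adds a term of $\mathcal H$-norm at most $\eta\,\mathrm{poly}(dT\Gamma)$ to each $Z_k$. By (11), this does not affect either bound.

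*Conclusion.* Condition on the final $W$. The mean of $H_G$ is $\Sigma\operatorname{avg}_{s\in G^N}U^\top W_s$. By (12) and (13), its singular values lie in $[0.97\kappa^{-2},1.02]$. Apply Lemma 7.1 to the pair $(\theta_s^\star,z_s')$, with $M_s=U^\top/|G^N|$ and $Y_s=W_s$. It bounds the deviation of $H_G$ from its mean by $\tilde O(\zeta)$. This gives both bounds on $H_G$ in (3).

The mean of $\operatorname{avg}_{s\in G^N}w_sw_s^\top$ has norm $\tilde O(1)$. Lemma 7.1 with the pair $(z_s',z_s')$ and $M_s=W_s^\top/|G^N|$ bounds its deviation by $\tilde O(\zeta)$.

The bounds on $\|w_s\|$ and $\|b_t\|$ follow from the moment estimate in the proof of Lemma 7.1 and Markov's inequality. The bound on $|G^N|$ is in (10). Rounding in the last query is again negligible. ∎

## VIII. Proving Theorem 4.2: Lower Bound

Fix $\mathcal Y$ and a nonempty set $A$ as in Definition 1.4.

**Lemma 8.1.** In the setting of Theorem 4.2, suppose that the outputs for $A$ are determined by the data in $\mathcal Y$, the protocol's randomness, and a string of $\phi$ bits. Then $\phi\ge c\,d|A|\log(1/\epsilon)$.

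*Proof.* Choose $A_0\subseteq A$ of size $a=\lceil|A|/2\rceil$. Let $Z\in\mathbb R^{d\times r}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and set $\theta_t^\star=\frac12Zg_t$, with the $g_t$ chosen as follows.

- For (R), the $g_t$ are i.i.d. $\mathcal N(0,I_r)$.
- For (F), the tasks of $A_0$ receive $\sqrt r\,e_1,\dots,\sqrt r\,e_a$, and the other tasks in $\mathcal Y$ receive 0. The tasks outside $\mathcal Y$ receive $\sqrt r\,e_1,\dots,\sqrt r\,e_r$ cyclically. Each direction is then used between $T/(4r)$ and $3T/(2r)$ times.

With probability at least $0.99$, all singular values of $Z$ lie in $[3/4,5/4]$ [20, Cor. 5.35]. For every such $Z$, Assumption 1.2 holds with $\mu=1$ and $\kappa=6$.

Let $B=[g_t]_{t\in A_0}$. Since $a\le\lceil r/2\rceil$, its singular values lie in $[c\sqrt r,C\sqrt r]$ with probability at least $0.95$. Let $\mathcal T=\{MB^\top:M\in\mathbb R^{d\times a}\}$, a space of dimension $da$. On these two events, successful outputs determine the projection $P_{\mathcal T}Z=ZBB^\dagger$ to Frobenius error $C\epsilon\sqrt a$.

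We next show that the data in $\mathcal Y$ reveal little about $P_{\mathcal T}Z$. A row $x^\top$ of $X_t$ measures the inner product of $Z$ with $xg_t^\top$. Let $\mathcal W$ be the span of these matrices over the tasks in $\mathcal Y$ outside $A_0$.

Under (F), $\mathcal W=\{0\}$. Under (R), the range of $B$ is uniformly distributed and independent of $\mathcal W$, so
$$\mathbb E\operatorname{tr}(P_{\mathcal W}P_{\mathcal T})\le\frac ar\,nK\le\frac{da}{100}.$$
With probability at least $0.9$, the trace is at most $da/10$. Then at most $da/5$ eigenvalues of $P_{\mathcal T}P_{\mathcal W}P_{\mathcal T}$ exceed $1/2$. The tasks of $A_0$ add at most $na\le da/100$ further measurements.

Condition on the $g_t$, the $X_t$, the randomness, and all responses in $\mathcal Y$. On the event just described, $P_{\mathcal T}Z$ is Gaussian, and its covariance has at least $M=\lceil da/2\rceil$ eigenvalues that are at least $1/(2d)$. Bounding the density on those $M$ directions shows that a ball of radius $\varrho$ has probability at most $(2\mathrm e\,d\varrho^2/M)^{M/2}$. For $\varrho=C\epsilon\sqrt a$ and small $\epsilon_0$, this is at most $(C'\epsilon)^{da/2}$.

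Under this conditioning, the outputs take at most $2^\phi$ values. Success and the three events above occur together with probability at least $1/2$. Hence
$$\tfrac12\le2^\phi(C'\epsilon)^{da/2},$$
which gives the claim. ∎

*Proof of Theorem 4.2.* Suppose that the protocol uses $h$ rounds. Form the directed graph on $\mathcal V\times\{0,\dots,h\}$ with the following arcs:

- arcs $(u,i-1)\to(v,i)$ of capacity $\beta_{uv}$, for both directions of each link;
- arcs $(v,i-1)\to(v,i)$ of infinite capacity.

The sources are the vertices $(v,0)$ with $v\notin\mathcal Y$. The sinks are the homes of $A$ at time $h$. Take a minimum cut, and let $\phi$ be its capacity.

By induction on time, the state at every vertex on the sink side is determined by the data in $\mathcal Y$, the randomness, and the $\phi$ bits on the cut arcs. Lemma 8.1 gives $\phi\ge c\,d|A|\log(1/\epsilon)$.

A maximum flow has value $\phi$. Its projection to the network uses paths of at most $h$ links and puts at most $2h\beta_e$ on link $e$. Halve this flow. Since $\mathcal Y$ and $A$ were arbitrary, $h\ge\tau_K(\frac c2d\log(1/\epsilon))$. ∎

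*Proof of Remark 1.* Use the same matrix $Z$. A subspace $\hat U$ within subspace distance $\epsilon$ of its range satisfies $\|(I-P_{\hat U})Z\|_F\le\frac54\epsilon\sqrt r$. Condition on the node's $n$ responses. For each fixed $\hat U$, the covariance of $(I-P_{\hat U})Z$ has at least $(d-r)r-n\ge dr/2$ eigenvalues equal to $1/d$. The same small-ball estimate and union bound show that the node must receive $\Omega(dr)$ bits. ∎

## IX. Conclusions

The time needed for decentralized multi-task representation learning is governed by the download time $\tau_K(d)$. It can be far smaller than the time needed to deliver the representation to even one node.

The characterization has limits. The hidden factors are polynomial in $\mu$, $\kappa$ and the logarithms, and we have not optimized them. The gain in the rank is therefore asymptotic and requires $r$ to exceed a polylogarithm. The additive term $r^2/\beta_{\min}$ has no matching lower bound, although it is dominated in the examples above when $r\le\sqrt d$. The plans also require a known, static topology, which gossip does not. Two questions remain open: (i) whether the $r^2$ term is necessary, and (ii) whether the same time is achievable on unknown or changing networks.
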